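# Predictive Updating Without a Prior: The Collapsed Gibbs Sampler With Plug-In Estimates in Large Samples

Claude

*Autonomous unpublished manuscript*

The predictive update sampler redraws each missing value from its Bayesian predictive distribution given the other completed cases. This article asks whether that distribution has to be Bayesian. We consider regular, identified, correctly specified models of fixed dimension, with chains started from a root-$n$ consistent estimate. For every efficient predictive rule, including the Bayes rule and the maximum likelihood plug-in of an exponential family, we find the large-sample total variation distance between the whole imputed data set and its posterior after $t$ sweeps. It is the same for all these rules, vanishes geometrically in $t$, and lies between the distances reached by $t$ and by $2t$ iterations of data augmentation. For estimators that are smooth functions of means, the posterior is asymptotically preserved if and only if the estimator is efficient in the directions in which information is missing. For exponential families, with the estimate confined to a small fixed ball, the equilibrium distribution also approaches the posterior. Refitting only a bounded number of times per sweep, as stochastic EM does, leaves an error that we compute exactly.

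KEY WORDS: Data augmentation; Fraction of missing information; Local asymptotic normality; Multiple imputation; Renewal equation; Stochastic EM.

## 1. INTRODUCTION

Multiple imputations should reflect uncertainty about the parameter. Values drawn from a model with an estimate plugged in vary too little and are called improper (Rubin 1987; Wang and Robins 1998). Alternately refitting the model and redrawing all the missing values, which is the stochastic EM algorithm of Celeux and Diebolt (1985), does not remove the deficit (Nielsen 2000). Data augmentation (DA) removes it by drawing the parameter from a posterior distribution (Tanner and Wong 1987).

Liu (1994) proposed to integrate the parameter out of DA. His *predictive update* sampler visits the cases in turn and redraws each missing part from its Bayesian predictive distribution given the rest. The prior then enters only through a device for predicting one case from $n-1$ others. What happens if another device is used? The simplest choice is to fit the other cases by maximum likelihood and draw from the fitted model. This uses no prior, draws no parameter, and is in general not a Gibbs sampler for any distribution. It differs from stochastic EM mainly in refitting after every case.

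We show that in large samples from a regular model, and from a root-$n$ consistent start, this change is enough. Any efficient predictor approaches the posterior of all the missing values, in total variation, exactly as fast as the collapsed Gibbs sampler. We also determine how fast that is, and so measure the benefit of collapsing: $t$ sweeps are worth between $t$ and $2t$ iterations of DA. Liu argued for collapsing by means of operator norms, which, as he noted, need not order convergence rates. We do not use that argument.

The idea that sequential plug-in prediction can generate parameter uncertainty comes from martingale posteriors (Fong, Holmes, and Walker 2023; Holmes and Walker 2023), whose large-sample theory was given by Fong and Yiu (2024). There, unobserved cases are appended once to a complete sample. Here, partly observed cases are overwritten repeatedly. The closeness of plug-in and Bayesian predictive densities for one observation is classical (see Komaki 1996). Liu, Gelman, Hill, Su, and Kropko (2014) proved total variation agreement with a posterior for compatible variable-by-variable imputation, which retains Bayesian parameter draws.

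The large-sample limit of DA is an autoregression governed by the fraction of missing information (Sahu and Roberts 1999; Kamatani 2014; Ascolani and Zanella 2024). For collapsed samplers, Ascolani, Manildo, and Zanella (2026) studied random scans in mixture models, and Jonasson (2026) obtained mixing times for chains with Ornstein–Uhlenbeck behavior. A systematic sweep always replaces the oldest imputation, and its limit is instead a stochastic delay equation. Neal and Hinton (1998) observed numerically a roughly twofold gain from updating the deterministic EM algorithm case by case.

Section 2 defines the samplers. Section 3 gives their distance from the posterior and the comparison with DA. Section 4 treats the necessity of efficiency, long runs, and grouping. Section 5 contains examples, and the proofs are in the Appendix.

## 2. PREDICTIVE UPDATES WITH AND WITHOUT A PRIOR

### 2.1 The Model

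Let $x_i=(y_i,z_i)$, $i=1,\dots,n$, be iid with density $p_\theta(y)p_\theta(z|y)$. The observed part $y_i$ includes the pattern of missingness. Write $Y=(y_1,\dots,y_n)$ and $Z=(z_1,\dots,z_n)$. The parameter ranges over an open subset of $\mathbb R^k$, with $k$ fixed, and we place the true value at the origin. Posterior distributions are denoted by $\pi$, total variation distance by $\|\cdot\|$, and $L^2$ norms by $\|\cdot\|_2$.

*Condition A.* For almost every $y$, the densities $p_\theta(\cdot|y)$ are positive on a common sample space. The map $\theta\mapsto\sqrt{p_\theta(\cdot|y)}$ is differentiable in $L^2$ at 0, with derivative $\frac12u(y,\cdot)\sqrt{p_0(\cdot|y)}$, and
$$\big\|\sqrt{p_\theta(\cdot|y)}-\sqrt{p_0(\cdot|y)}\big\|_2\le L(y)|\theta|,\qquad EL(y)^2<\infty .$$

*Condition B.* The observed-data score $s_o(y)$ has mean 0 and a finite nonsingular covariance $\mathcal I_o$. Put $\Delta=n^{-1/2}\sum s_o(y_i)$ and $\hat h=\mathcal I_o^{-1}\Delta$, and let $\phi$ be the $N(\hat h,\mathcal I_o^{-1})$ density. The posterior density of $h=\sqrt n\,\theta$ satisfies
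$$\int(1+|h|^2)\,|\pi(h|Y)-\phi(h)|\,dh=o_p(1).$$

Condition B is the Bernstein–von Mises property with second moments. It holds if $p_\theta(y)$ is differentiable in quadratic mean with nonsingular information, uniformly consistent tests exist against the complement of every neighborhood of 0, and the prior has finite variance and a continuous positive density near 0 (van der Vaart 1998, thm. 10.1 and the proof of thm. 10.8).

We have $E(u|y)=0$, and the complete-data score is $s=s_o+u$. Let $\Gamma(y)=E(uu^T|y)$ and $\Gamma=E\Gamma(y)$. After a linear change of parameter,
$$\operatorname{cov}(s)=I,\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_k),\qquad \mathcal I_o=I-\Gamma .$$
The numbers $1>\gamma_1\ge\dots\ge\gamma_k\ge0$ are the *fractions of missing information*. These coordinates serve only in the analysis.

### 2.2 Updating Rules

Let $\theta^{(0)}$ be a function of $Y$ with $h^0=\sqrt n\,\theta^{(0)}=O_p(1)$. The initial state $Z^{(0)}$ consists of independent draws from $p_{\theta^{(0)}}(\cdot|y_i)$. Its standardized starting error is
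$$\xi=(I-\Gamma)^{1/2}(h^0-\hat h).$$
Number all draws consecutively, so that $Z^{(t)}=(z_{(t-1)n+1},\dots,z_{tn})$, and extend $y_j$ periodically.

A *rule* draws $z_j$ from a density $q_j$ that may depend on $Y$, the preceding state, and the earlier draws of the current sweep. Every sweep uses the same rule, and $K$ denotes the resulting transition kernel. Liu's sampler is the *Bayes rule*
$$q_j=\int p_\theta(\cdot|y_j)\,\pi(\theta|Y,z_{j-n+1},\dots,z_{j-1})\,d\theta. \tag{1}$$
A *plug-in rule* is
$$q_j=p_{\hat\theta_j}(\cdot|y_j),\qquad \hat\theta_j=G(\bar T_j),\qquad \bar T_j=\frac1{n-1}\sum_{l=j-n+1}^{j-1}T(x_l). \tag{2}$$
Here $T$ is a square integrable vector with mean $\mu$, and $G$ is differentiable at $\mu$ with $G(\mu)=0$. The estimator has influence function $\psi=G'(\mu)(T-\mu)$, and it is efficient when $\psi=s$. Maximum likelihood in a regular exponential family is the leading example.

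To treat (1) and (2) together, we use a reference law $R$. Under $R$, the data $Y$ come from the true model, and all the $z_j$ are conditionally independent with densities $p_j=p_0(\cdot|y_j)$. Put
$$u_j=u(y_j,z_j),\qquad W_j=n^{-1/2}\sum_{l=j-n+1}^{j-1}u_l .$$
Let $h_j$ be determined by $Y$ and the draws before $z_j$. We say that a rule has *drift* $h_j$ if
$$\sum_{j=1}^n\Big\|\sqrt{q_j}-\Big\{1+\frac{h_j^Tu(y_j,\cdot)}{2\sqrt n}\Big\}\sqrt{p_j}\Big\|_2^2\to0\quad\text{in $R$-probability}. \tag{3}$$
The rule is *efficient* if it has drift $\Delta+W_j$. Under $R$ every completed data set is an iid sample, so checking (3) requires no knowledge of the chain's behavior.

*Proposition 1.* Under Conditions A and B, the Bayes rule is efficient, and so is every plug-in rule with $\psi=s$.

## 3. THE DISTANCE FROM THE POSTERIOR

Let $d_t$ be the total variation distance between the law of $Z^{(t)}$ given $Y$ and the posterior $\pi(Z|Y)$. Let $d_t^{\rm DA}$ be the same distance after $t$ iterations of DA from the same $Z^{(0)}$.

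For $0\le\gamma<1$, define $m$ by
$$m(\tau)=1\quad(-1\le\tau<0),\qquad m(\tau)=\gamma\int_{\tau-1}^{\tau}m\quad(\tau\ge0), \tag{4}$$
and define $\rho_t(\gamma)\ge0$ by
$$\rho_t(\gamma)^2=\frac{\gamma}{1-\gamma}\Big\{\int_{t-1}^tm^2-\gamma\Big(\int_{t-1}^tm\Big)^2\Big\}. \tag{5}$$
For example, $\rho_0^2=\gamma$ and $\rho_1^2=\gamma-(1-\gamma)(e^{2\gamma}-1)/2$. For $c_1,\dots,c_k\in[0,1)$, write
$$D(c_1,\dots,c_k;\xi)=\Big\|\bigotimes_{a=1}^kN(c_a\xi_a,\,1-c_a^2)-N(0,I)\Big\| .$$

*Theorem 1.* Assume Conditions A and B. For every efficient rule and every fixed integer $t\ge0$,
$$d_t=D\{\rho_t(\gamma_1),\dots,\rho_t(\gamma_k);\xi\}+o_p(1). \tag{6}$$
The same formula holds for $d_t^{\rm DA}$ with $\gamma^{t+1/2}$ in place of $\rho_t(\gamma)$.

The statement about DA is a form of the known autoregressive limit and is included for comparison.

*Theorem 2.* For $0<\gamma<1$ and every integer $t\ge1$,
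$$\gamma^{2t+1/2}<\rho_t(\gamma)<\gamma^{t+1/2}. \tag{7}$$
Consequently, in the setting of Theorem 1,
$$d^{\rm DA}_{2t}-o_p(1)\le d_t\le d^{\rm DA}_t+o_p(1).$$
Moreover, $\rho_t(\gamma)/r^t$ stays between two positive constants, where $r\in(0,1)$ solves
$$\gamma=\frac{r\log(1/r)}{1-r}. \tag{8}$$

Thus in the limit one sweep is eventually worth $\log r/\log\gamma$ iterations of DA (Table 1). By (8), this ratio tends to 1 as $\gamma\to0$ and to 2 as $\gamma\to1$, so neither multiple of $t$ in (7) can be improved.

*Table 1. Large-Sample Rates*

| DA rate $\gamma$ | .1 | .3 | .5 | .7 | .9 |
|---|---|---|---|---|---|
| Predictive update rate $r$ | .027 | .127 | .285 | .509 | .813 |
| DA iterations per sweep | 1.57 | 1.71 | 1.81 | 1.89 | 1.97 |

The predictor need not have any particular form if its average logarithmic loss is small enough.

*Proposition 2.* Let the prior be proper, and let Conditions A and B and the root-$n$ consistency of $\theta^{(0)}$ hold at prior-almost every true value. Suppose that, with the true value drawn from the prior, a predictive density $q$ satisfies
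$$E\log\frac{\pi(z_n|y_n,x_1,\dots,x_{n-1})}{q(z_n|y_n,x_1,\dots,x_{n-1})}=o(1/n).$$
Then (6) holds for the rule $q_j=q(\cdot|y_j,x_{j-n+1},\dots,x_{j-1})$, in probability under the joint law of the true value and $Y$.

## 4. THE SCOPE OF PLUGGING IN

### 4.1 Efficiency Is Necessary

*Theorem 3.* Assume Conditions A and B, consider a plug-in rule (2), and write $\pi$ for $\pi(Z|Y)$. If $\Gamma(\psi-s)=0$ almost surely, then the rule is efficient and $\|\pi K-\pi\|=o_p(1)$. Otherwise, for every $\varepsilon>0$ there is a $c>0$ such that
$$\liminf_n\ \Pr(\|\pi K-\pi\|>c)\ge1-\varepsilon .$$

Every distribution $\nu$ satisfies $\|\pi K-\pi\|\le\|\nu-\pi\|+\|\nu K-\pi\|$. In the second case, therefore, no start and no run length makes two consecutive states both asymptotically correct. In particular, no equilibrium distribution is asymptotically correct.

### 4.2 Long Runs

Theorem 1 lets $n$ grow before $t$. Since a plug-in rule preserves the posterior only approximately, its errors might accumulate in a longer run. The next result excludes this for exponential families when the estimate is kept from wandering far.

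*Theorem 4.* Let the complete data follow a regular exponential family with sufficient statistic $T$, parameterized by $\theta=E_\theta T$, and assume Condition B. Draw $z_j$ from $p_{\hat\theta_j}(\cdot|y_j)$, where $\hat\theta_j$ is the projection of $\bar T_j$ on the ball of radius $\delta$ about $\theta^{(0)}$, in any fixed Euclidean norm. For every sufficiently small fixed $\delta>0$ and every sequence $t_n\to\infty$,
$$\sup_{t\ge t_n}d_t=o_p(1).$$
With probability tending to 1 the chain has a unique equilibrium distribution, and its distance from $\pi(Z|Y)$ is $o_p(1)$.

The admissible radii depend on the model and the true value, but not on $n$.

### 4.3 Grouping

Suppose that the cases are divided into $g$ consecutive groups, with case $i$ in group $1+\lfloor g(i-1)/n\rfloor$. Before a group is redrawn, an estimator of the form (2) with $\psi=s$ is computed from all $n$ completed cases, and it is used for the whole group. With maximum likelihood, $g=1$ is stochastic EM.

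*Theorem 5.* Assume Conditions A and B. If $g\to\infty$ with $n$, however slowly, then the grouped rule is efficient. For fixed $g$ and $t$, we have $d_t=D_{g,t}(\xi)+o_p(1)$, where for every $\xi$
$$\lim_{t\to\infty}D_{g,t}(\xi)=\Big\|\bigotimes_{a=1}^kN\Big(0,\frac{g}{g+\gamma_a}I_g\Big)-N(0,I_{gk})\Big\| .$$

The proof shows that, in the limit, the between-imputation variance of the $a$th coordinate of the complete-data estimate is multiplied by $g/(g+\gamma_a)$. Twenty refits per sweep thus lose less than 5% of it.

## 5. THREE EXAMPLES

### 5.1 Incomplete Normal Data

Take bivariate normal data with zero means and an unknown covariance matrix whose true value is the identity. Let each case be complete, lack its first coordinate, or lack its second, with probability $1/3$ each. These are the proportions in the example of Liu (1994, sec. 3.1). The fractions of missing information are $2/3$ for the covariance and $1/3$ for each variance.

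The plug-in rule is regression imputation with normal noise, refitted after each case. It needs neither Wishart nor $t$ variates. Start at the observed-data maximum likelihood estimate, so that $\xi=o_p(1)$, and consider the limiting between-imputation variance of the sample covariance as a fraction of its correct value. This fraction is $1-\rho_t(2/3)^2$, which equals .33, .80, and .95 for $t=0,1,2$. The figures for DA are .33, .70, and .87. Stochastic EM levels off at .60.

### 5.2 Incomplete Contingency Tables

Bayesian predictive distributions are explicit for decomposable graphical models with conjugate priors, but not for general log-linear models. The plug-in rule needs only fitted cell probabilities, which iterative proportional fitting supplies. Under Condition B, Theorems 1 and 4 justify predictive updating in any log-linear model.

Identification matters here. Suppose that $n$ binary values are all missing, so that Condition B fails. The rule that plugs in the sample proportion is eventually absorbed at all zeros or all ones. Under a uniform prior these two states have total probability $2/(n+1)$.

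### 5.3 An Inefficient Estimator

Let a fixed positive fraction of Poisson counts, less than 1, be missing completely at random. Both the sample mean and the sample variance are root-$n$ consistent for the Poisson parameter. By Theorem 3, plugging in the mean asymptotically preserves the posterior, and plugging in the variance does not.

## APPENDIX: PROOFS

Set $p_\theta(z|y)=p_0(z|y)$ outside the parameter space, and let
$$e_j(h)=\sqrt{p_{h/\sqrt n}(\cdot|y_j)}-\{1+h^Tu(y_j,\cdot)/(2\sqrt n)\}\sqrt{p_j}.$$
Condition A gives $h^T\Gamma(y)h\le4L(y)^2|h|^2$ and $\|e_j(h)\|_2^2\le4L(y_j)^2|h|^2/n$. By dominated convergence, for every $M$,
$$\sum_{j=1}^n\sup_{|h|\le M}\|e_j(h)\|_2^2=o_p(1). \tag{A.1}$$
A drift $h_j$ in (3) may be replaced by $h_j'$ whenever
$$n^{-1}\sum L(y_j)^2|h_j-h_j'|^2=o_p(1). \tag{A.2}$$
Since $R$ is invariant under a shift by one sweep, (3) extends to any fixed number of sweeps. By (A.1), the initial draws have drift $h^0$.

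*Fixing the data.* Finitely many $O_p(1)$ bounds and countably many $o_p(1)$ statements hold uniformly on sets of values of $Y$ whose probability is eventually as close to 1 as we please. Here a statement in $R$-probability is read conditionally on $Y$. It therefore suffices to argue along an arbitrary nonrandom sequence of $Y$'s from such sets, and along a subsequence on which $\Delta$ and $h^0$ converge. We keep the same letters for their limits.

Among the statements so imposed are Condition B, (A.1), the relation (3) when it is assumed, and
$$\max_{i\le n}\Big|n^{-1}\sum_{l\le i}\{f(y_l)-Ef\}\Big|\to0 \tag{A.3}$$
for the countably many integrable $f$ used below. The choices $f=E(|u|^21_{\{|u|>M\}}|y)$ give the Lindeberg condition for the $u_j$. Unless stated otherwise, expectations over the draws refer to $R$ given $Y$, and $C$ denotes constants free of $n$.

The process
$$B_n(\tau)=n^{-1/2}\sum_{-n<l\le n\tau}u_l,\qquad-1\le\tau\le t,$$
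converges in law to a Brownian motion $B$ with covariance $\Gamma$. We call the increments of $B$ on $[l-1,l]$ its $l$th *window*; they correspond to $Z^{(l)}$. The first lemma is a martingale form of local asymptotic normality (compare Swensen 1985).

*Lemma 1.* If the draws $-n<j\le tn$ have drift $h_j$ with $\max|h_j|=O_p(1)$, then, uniformly over intervals of indices,
$$\sum\log\frac{q_j}{p_j}(z_j)=\sum\Big\{\frac{h_j^Tu_j}{\sqrt n}-\frac{h_j^T\Gamma(y_j)h_j}{2n}\Big\}+o_p(1).$$

*Proof.* Write $\sqrt{q_j/p_j}(z_j)=1+a_j+\varepsilon_j$ with $a_j=h_j^Tu_j/(2\sqrt n)$. Let $E_j$ denote expectation given the earlier draws. Then $\sum E_j\varepsilon_j^2=o_p(1)$ and $\sum E_ja_j^2=O_p(1)$. By Lenglart's inequality, $\sum\varepsilon_j^2$ and the partial sums of $\varepsilon_j-E_j\varepsilon_j$ are uniformly $o_p(1)$.

The Lindeberg condition gives the same for $\max|a_j|$ and for the partial sums of $a_j^2-E_ja_j^2$. For the latter, truncate $h_j$ and split according to whether $|u_j|\le M$. One part is a martingale with variance $O(1/n)$, and the other is small in $L^1$ for large $M$.

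Since $q_j$ integrates to 1, we have $2E_j\varepsilon_j=-E_j(a_j+\varepsilon_j)^2$. The expansion $2\log(1+x)=2x-x^2+O(|x|^3)$ now shows that the sum equals $2\sum a_j-2\sum E_ja_j^2+o_p(1)$. ∎

Let $\Lambda_n$ be densities with respect to $R$, and let $\Lambda$ be a density with respect to the law of $B$. Write $\Lambda_n\rightsquigarrow\Lambda$ if
$$E|\Lambda_n-F(B_n)|\to E|\Lambda-F(B)| \tag{A.4}$$
for every bounded Lipschitz function $F$ of finitely many increments. Such functions are dense in $L^1$. By the triangle inequality, it is enough that for each $\varepsilon$ some $F$ makes both sides of (A.4) eventually less than $\varepsilon$.

*Lemma 2.*

(a) If $(\Lambda_n,B_n)\to(\Lambda,B)$ in finite-dimensional distributions, then $\Lambda_n\rightsquigarrow\Lambda$.

(b) The relation is preserved by passing to the marginal densities of any set of sweeps and of the corresponding windows.

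(c) If $\Lambda_n^h\rightsquigarrow\Lambda^h$ for every $h$ and $\|\nu_n-\nu\|\to0$, then $\int\Lambda_n^h\,d\nu_n\rightsquigarrow\int\Lambda^h\,d\nu$.

(d) If $\Lambda_n\rightsquigarrow\Lambda$, then $\Lambda_n$ is uniformly integrable and the convergence in (a) holds. If also $\Lambda_n'\rightsquigarrow\Lambda'$, then $E|\Lambda_n-\Lambda_n'|\to E|\Lambda-\Lambda'|$.

*Proof.* (a) Nonnegative variables that converge in law and have the same mean as their limit are uniformly integrable. This gives (A.4).

(b) Marginal densities are conditional expectations, which contract $L^1$. The sweeps are independent, so the conditional expectation of $F(B_n)$ is a function $F_n$ of the retained increments. The $F_n$ are uniformly bounded and uniformly Lipschitz. They converge pointwise, hence locally uniformly, to the corresponding function for $B$.

(c) We may replace $\nu_n$ by $\nu$. Take a dense sequence $F_l$, and let $A_l$ be the set of $h$ for which $F_l$ is the first member within $\varepsilon$ of $\Lambda^h$. Keep finitely many $A_l$ of total mass above $1-\varepsilon$. By bounded convergence, $F=\sum\nu(A_l)F_l$ eventually approximates both mixtures within $3\varepsilon$.

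(d) Approximate each density by a function $F$. ∎

*Lemma 3.* Let $H_\tau(B)$ be, on each of finitely many time intervals, a constant plus a fixed linear combination of the values of $B$ at $\tau$, at $\tau-1$, and at fixed earlier times. If the draws have drift $H_{(j-1)/n}(B_n)$, then
$$\prod_j\frac{q_j}{p_j}(z_j)\rightsquigarrow\exp\Big(\int H^TdB-\frac12\int H^T\Gamma H\,d\tau\Big).$$
The limit is the density of the solution of
$$dB_\tau=\Gamma H_\tau\,d\tau+\Gamma^{1/2}d\beta_\tau, \tag{A.5}$$
where $\beta$ is a standard Brownian motion.

*Proof.* Apply Lemma 1, and freeze $H$ on the cells of a partition of mesh $\eta$ that refines the given intervals. By (A.3), this changes both sums in Lemma 1 by $O(\eta^{1/2})+o(1)$ in $L^1$. It changes both integrals by $O(\eta^{1/2})$. Up to $o_p(1)$, the frozen sums are continuous functions of finitely many increments, so joint convergence in law follows.

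Since $H$ has linear growth, the exponential has mean 1 (Karatzas and Shreve 1991, cor. 3.5.16). Lemma 2(a) and Girsanov's theorem finish the proof. ∎

Lemmas 2 and 3 remain valid, with the same proofs, if we append to $B_n$ the partial sums of another square integrable function with conditional mean 0 and let $H$ depend on them.

Let $P$ be the law of one window of (A.5) when $H$ is a constant drawn from $\phi$. Since $\pi(Z|Y)=\int\prod p_{h/\sqrt n}(z_i|y_i)\,\pi(h|Y)\,dh$, Lemmas 3 and 2(c) give
$$\text{density of }\pi(Z|Y)\ \rightsquigarrow\ \text{density of }P. \tag{A.6}$$
The density of $P$ is positive.

*Lemma 4.* Let $\pi_j$ be the posterior density of $h$ in (1), let $\phi_j$ be the $N(\Delta+W_j,I)$ density, and put $\delta_j=\int(1+|h|^2)|\pi_j-\phi_j|\,dh$. For every $\varepsilon>0$ there are events $A_n$, eventually of probability above $1-\varepsilon$, on which $\max_{1\le j\le n}|W_j|$ is bounded and for which
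$$\max_{1\le j\le n}E(\delta_j1_{A_n})\to0 .$$
The same holds for the posterior given all $n$ imputations, with the corresponding score sum.

*Proof.* We have $\pi_j=\pi(h|Y)\ell_j(h)/c_j$, where $\ell_j(h)$ is the likelihood ratio of the imputations and $c_j$ normalizes. Similarly $\phi_j\propto\phi\,\ell_j^*$, where $\ell_j^*(h)=\exp(h^TW_j-h^T\Gamma h/2)$. By Kolmogorov's inequality, $A=\{\max|W_j|\le M\}$ has high probability for large $M$.

For fixed $h$, Lemma 1 gives $\max_j|\ell_j-\ell_j^*|=o_p(1)$. Along any sequence of indices, $\ell_j(h)$ has mean 1 and converges in law to a lognormal variable of mean 1, so it is uniformly integrable. Hence $\max_jE(1_A|\ell_j-\ell_j^*|)\to0$. This quantity is at most $1+e^{M|h|}$. Condition B, $E\ell_j=1$, and dominated convergence therefore yield
$$\max_jE\Big\{1_A\int(1+|h|^2)\,|\pi(h|Y)\ell_j-\phi\,\ell_j^*|\,dh\Big\}\to0. \tag{A.7}$$
Also,
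$$\min_jc_j\ge\int_{|h|\le1}\pi(h|Y)\min\{1,\min_j\ell_j(h)\}\,dh .$$
By bounded convergence, the right side exceeds $2c-o_p(1)$ on $A$, for a constant $c>0$. On $A_n=A\cap\{\min c_j>c\}$, each $\delta_j$ is at most a constant times the integral in (A.7). The argument is unchanged for $n$ imputations. ∎

### Proof of Proposition 1

For a plug-in rule, Kolmogorov's inequality under the unconditional law $R$ gives $\max_j|\bar T_j-\mu|=O_p(n^{-1/2})$. Hence, uniformly in $j$,
$$\sqrt n\,\hat\theta_j=n^{-1/2}\sum_{l=j-n+1}^{j-1}\psi(x_l)+o_p(1). \tag{A.8}$$
By (A.1) this is a drift of the rule. If $\psi=s$, it equals $\Delta+W_j+o_p(1)$ uniformly.

For the Bayes rule, $\sqrt{q_j(z)}$ is the $L^2(\pi_j)$ norm of $h\mapsto\sqrt{p_{h/\sqrt n}(z|y_j)}$. Every random variable $a$ satisfies
$$0\le\|1+a\|_2-(1+Ea)\le4\min(\|a\|_2,\|a\|_2^2).$$
Apply this to $a=h^Tu/(2\sqrt n)$, with $h\sim\pi_j$, and use Minkowski's inequality. With $\bar h_j=\int h\pi_j$, $M_j=\int|h|^2\pi_j$, and $\kappa(x)=\min(x,x^2)$, we obtain
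$$\Big\|\sqrt{q_j}-\Big(1+\frac{\bar h_j^Tu}{2\sqrt n}\Big)\sqrt{p_j}\Big\|_2^2\le2\int\|e_j(h)\|_2^2\,\pi_j\,dh+32\int\kappa\Big(\frac{M_j|u|^2}{n}\Big)p_j\,dz .$$

On $A_n$ we have $M_j\le C+\delta_j$. By the Cauchy–Schwarz inequality, $|\bar h_j-\Delta-W_j|^2\le2\delta_j$. Since $\kappa$ is increasing and Lipschitz, the $j$th term of (3), with drift $\Delta+W_j$, is at most a constant times
$$\frac{L(y_j)^2\delta_j}{n}+\int\|e_j(h)\|_2^2\,\phi_j\,dh+E\kappa(C|u_j|^2/n).$$
Sum over $j$. On $A_n$ the first terms vanish in mean by Lemma 4. The second terms vanish by (A.1) and dominated convergence, because the $\phi_j$ have a common Gaussian envelope there. The third terms vanish by the Lindeberg condition. ∎

### Proof of Theorem 1

By Lemmas 2 and 3 and (A.6), $d_t$ converges to the distance between $P$ and the law of the $t$th window of (A.5), where
$$H_\tau=h^0\quad(\tau<0),\qquad H_\tau=\Delta+B_\tau-B_{\tau-1}\quad(\tau\ge0).$$

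If $h^0$ is instead drawn from $\phi$, then every window has law $P$. To see this, run the Bayes rule with $\theta^{(0)}$ drawn from $\pi(\theta|Y)$. Every $Z^{(t)}$ then has exactly the posterior law, and Proposition 1 and Lemma 2 carry this identity to the limit.

The coordinates of (A.5) are independent, and those with $\gamma_a=0$ vanish. Fix a coordinate with $\gamma>0$, and put $\sigma^2=1/(1-\gamma)$ and $X_\tau=B_\tau-\gamma\hat h\tau$. Since $\Delta=(1-\gamma)\hat h$, the drift of $X$ is $\gamma\sigma\xi$ before time 0 and $\gamma(X_\tau-X_{\tau-1})$ afterward. By linearity and (4),
$$dX_\tau=\gamma\sigma\xi\,m(\tau)\,d\tau+dX^0_\tau,$$
where $X^0$ is a centered Gaussian process that does not involve $\xi$.

Let $\xi$ be standard normal for the moment, so that the $t$th window has law $P$. With all integrals over $[t-1,t]$,
$$\operatorname{cov}\Big(\xi,\int f\,dX\Big)=\gamma\sigma\int fm,$$
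$$\operatorname{cov}\Big(\int f\,dX,\int f_1\,dX\Big)=\gamma\int ff_1+\gamma^2\sigma^2\int f\int f_1 .$$
These agree for all $f$ when $f_1=\sigma(m-\gamma\int m)$. So $\int f_1\,dX$ is the regression of $\xi$ on the window, and its variance is $\gamma\sigma\int f_1m=\rho_t^2$.

Put $U=\rho_t^{-1}\int f_1\,dX$. The residual of the window after regression on $U$ is independent of $(U,\xi)$. Thus, given $\xi$, we have $U\sim N(\rho_t\xi,1-\rho_t^2)$, and the independent residual has the same law as under $P$. This holds for every $\xi$ by continuity. Since $D$ is continuous in $\xi$, (6) follows.

For DA, let $h^{(t)}/\sqrt n$ be the parameter value from which $Z^{(t)}$ is drawn. Suppose that $h^{(t)}$ equals $h^0$ or converges in total variation. By Lemmas 2 and 3, the density of $Z^{(t)}$ is uniformly integrable, and under the sampler its normalized score sum $W$ converges in law to $\Gamma h^{(t)}+N(0,\Gamma)$. By Lemma 4, $h^{(t+1)}$ is drawn from a law within $o_p(1)$ of $N(\Delta+W,I)$. It therefore converges in total variation, and in the limit
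$$h^{(t+1)}-\hat h=\Gamma(h^{(t)}-\hat h)+N(0,I+\Gamma).$$
For standard normal $\xi$, each coordinate of this autoregression is stationary, and $\operatorname{corr}(\xi,h^{(t)})=\gamma^t$. The total increment of the $t$th window is sufficient for $h^{(t)}$ and has correlation $\gamma^{1/2}$ with it. Hence it is sufficient for $\xi$, with correlation $\gamma^{t+1/2}$. ∎

### Proof of Theorem 2

Let $S_l$ be the partial sums of independent uniform variables on $(0,1)$, and let $N$ be the first $l$ with $S_l>t$. Iterating (4) gives $m(t)=E\gamma^N$ for real $t\ge0$. By (8), the function $r^\tau$ satisfies the integral equation in (4), so $r^t=E(\gamma^Nr^{t-S_N})$. Hence
$$r^{t+1}\le m(t)\le r^t .$$
By (4), (5), and the Cauchy–Schwarz inequality,
$$\frac{m(t)^2}{\gamma}\le\rho_t^2\le\frac{\gamma}{1-\gamma}\int_{t-1}^tm^2 . \tag{A.9}$$
This proves the statement about $r$.

Given $N$ and $S_{N-1}$, the overshoot $S_N-t$ is uniform on an interval $(0,c)$ with $c\le1$. Wald's identity thus gives $EN\le2t+1$. Since $N$ is not constant for $t\ge1$, Jensen's inequality gives $m(t)>\gamma^{2t+1}$. With (A.9), this is the lower bound in (7).

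For the upper bound, put $f(\tau)=m(\tau-1)-m(\tau)$. Differentiating (5), and using (4) and $\rho_t\to0$, we find
$$\rho_t^2=\frac{\gamma}{1-\gamma}\int_t^\infty f^2 .$$
We have $f(\tau)=(1-\gamma)e^{\gamma\tau}$ on $[0,1)$, and $f(\tau)=\gamma\int_{\tau-1}^\tau f$ for $\tau\ge1$. Therefore $f>0$, and $f(\tau)^2\le\gamma^2\int_{\tau-1}^\tau f^2$ for $\tau\ge1$. Integration gives
$$\int_{t+1}^\infty f^2\le\gamma^2\int_t^\infty\min(1,\tau-t)f(\tau)^2\,d\tau<\gamma^2\int_t^\infty f^2 .$$
So $\rho_{t+1}<\gamma\rho_t$, and $\rho_0=\gamma^{1/2}$ completes (7).

Finally, $D$ is nondecreasing in each $c_a$. Indeed, for $0\le b\le1$ the transition $U\mapsto bU+N(0,1-b^2)$ preserves $N(0,1)$ and replaces $c_a$ by $bc_a$. ∎

### Proof of Proposition 2

Let $K_\pi$ be the kernel of the Bayes rule, and start both rules from $Z\sim\pi(\cdot|Y)$. Under the Bayes rule, the completed data have the prior predictive law at every step. By the chain rule, the average Kullback–Leibler divergence between the two path laws is $tn\cdot o(1/n)$. Pinsker's inequality shows that
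$$f_n(Z)=\|K^t(Z,\cdot)-K_\pi^t(Z,\cdot)\|$$
tends to 0 in mean. Every subsequence thus has a further subsequence along which $\int f_n\,d\pi(\cdot|Y)=o_p(1)$ at almost every true value.

The limit in (A.6) is positive, so $f_n\to0$ in $R$-probability. The density of $Z^{(0)}$ is uniformly integrable, so $f_n(Z^{(0)})\to0$ in mean as well. Now apply Theorem 1 to the Bayes rule. ∎

### Proof of Theorem 3

Put $v=\psi-s$. The vector $u$ lies in the range of $\Gamma$. If $\Gamma v=0$, the terms in $v$ from (A.8) therefore contribute nothing to (3), and the rule is efficient. Started from $\pi$, it has the same limit as the Bayes rule, so $\|\pi K-\pi\|\to0$.

Otherwise write $v_o=E(v|y)$, $v_m=v-v_o$, and $b=n^{-1/2}\sum v_o(y_i)$. When fixing the data, require $b$ to be bounded. If $\Gamma v_o$ is not almost surely 0, also require $|\Gamma b|$ to be bounded away from 0. The central limit theorem allows both with probability arbitrarily close to 1. It suffices to rule out a sequence of such data with $\|\pi K-\pi\|\to0$, and we may assume that $b$ converges.

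Append to $B$ the limit $V$ of the normalized partial sums of $v_m$. By (A.8), the limiting process has
$$H_\tau=\Delta+b+(B+V)_\tau-(B+V)_{\tau-1},\qquad0\le\tau\le1 .$$
If $\|\pi K-\pi\|\to0$, then by Lemma 2 both its initial window and its next window have law $P$. Here $P$ is extended to $(B,V)$, and its density still depends on $B$ alone.

Let $\mathcal G_\tau$ be generated by the increments of $(B,V)$ on $[0,\tau]$. In this filtration the drift of $B$ is $\Gamma E(H_\tau|\mathcal G_\tau)$, with the expectation taken under the limiting process. Under $P$, the drift is $\Gamma$ times the conditional mean of the constant drawn from $\phi$. The law of a process determines its drift in its own filtration. Hence, for almost every $\tau$,
$$\Gamma E(H_\tau|\mathcal G_\tau)=\Gamma(I-\Gamma+\tau\Gamma)^{-1}(\Delta+B_\tau-B_0).$$
As $\tau\uparrow1$, $H_\tau$ differs from the $\mathcal G_\tau$-measurable variable $\Delta+b+(B+V)_\tau-(B+V)_0$ by a term that tends to 0 in $L^2$. It follows that
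$$\Gamma(b+V_1-V_0)=0\quad\text{almost surely}.$$
Now $P$ is equivalent to the Brownian law, under which $V_1-V_0\sim N\{0,\operatorname{cov}(v_m)\}$. So $\Gamma v_m=0$ and $\Gamma b=0$. The first equality forces $\Gamma v_o\ne0$ with positive probability, and the second then contradicts the choice of data. ∎

### Proof of Theorem 4

In our coordinates $T=s$, and the natural parameter $\eta(\theta)$ satisfies $\eta(0)=0$ and $\eta'(0)=I$. For $|\eta|\le c$, Jensen's inequality gives
$$E_\theta(|T|^2|y)\le J(y)=E_0(|T|^2e^{c|T|}|y)\,E_0(e^{c|T|}|y).$$
For small $c$, the function $J$ is integrable by the Cauchy–Schwarz inequality. It bounds the information in the conditional exponential family, so Condition A holds. Near 0, the Kullback–Leibler divergence of $p_\theta(\cdot|y)$ from $p_0(\cdot|y)$ is at most $CJ(y)|\theta|^2$.

The function $M_y(\theta)=E_\theta(T|y)$ has $M_y(0)=s_o(y)$ and $M_y'(0)=\Gamma(y)$, and $|M_y'|\le CJ(y)$ near 0. For large $n$, every $\hat\theta_j$ lies in a ball of radius $C\delta$ about 0. Let $\omega(y)$ be the supremum of $|M_y'-\Gamma(y)|$ on this ball. Then $E\omega\to0$ as $\delta\to0$.

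*A moment bound.* In this step, norms refer to the law of the sampler. We have $\hat\theta_l=\lambda_l\bar T_l+(1-\lambda_l)\theta^{(0)}$ with $0\le\lambda_l\le1$, and we put $\hat\theta_l=\theta^{(0)}$ for $l\le0$. For a finite horizon $N$, let $\alpha=\max_{1\le j\le N}\|\bar T_j\|_2<\infty$. Decompose
$$T(x_l)=s_o(y_l)+\varepsilon_l+\{M_{y_l}(\hat\theta_l)-M_{y_l}(0)\},$$
where the $\varepsilon_l$ are martingale differences with conditional second moments at most $J(y_l)$.

When fixing the data, we may require the partial sums of $s_o(y_i)$ to be $O(\sqrt n)$. The first two terms then sum to $O(\sqrt n)$ in $L^2$ over any run of at most $n$ indices. The third has norm at most $CJ(y_l)\{\alpha+O(n^{-1/2})\}$. For a fixed integer $g$, and $1\le l,l'\le N$ with $|l-l'|\le n/g$, (A.3) therefore gives
$$\|\bar T_l-\bar T_{l'}\|_2\le\{C/g+o(1)\}\alpha+O(n^{-1/2}). \tag{A.10}$$

For $l\le0$ the third term is $O(n^{-1/2})J(y_l)$. For $l\ge1$ it equals $\lambda_l\Gamma(y_l)\bar T_l$, with an error of at most $\omega(y_l)|\bar T_l|+O(n^{-1/2})J(y_l)$. Cut the positive indices in $\bar T_j$ into at most $g$ runs of length at most $\lceil n/g\rceil$. In each run, use (A.10) to replace $\bar T_l$ by its first value. The matrix $\sum\lambda_l\Gamma(y_l)$ of a run lies between 0 and $\sum\Gamma(y_l)$, so its norm is at most $\gamma_1$ times the length of the run, plus $o(n)$. Altogether,
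$$\alpha\le\{\gamma_1+E\omega+C/g+o(1)\}\alpha+O(n^{-1/2}),$$
uniformly in $N$. Taking $\delta$ small and $g$ large gives $\sup_j\|\hat\theta_j\|_2=O(n^{-1/2})$.

*Forgetting the past.* By the chain rule and convexity, the law of $Z^{(t)}$ has Kullback–Leibler divergence at most $C$ from $R$, for all $t$. It thus gives mass at most $(C+1)/\log M$ to the set where its density exceeds $M>1$. For fixed $l\ge1$,
$$\sup_{t\ge l}d_t\le M\,E\|K^l(Z,\cdot)-\pi\|+\frac{C+1}{\log M},\qquad Z\sim R. \tag{A.11}$$
Under $R$, the projection is inactive throughout a sweep with probability tending to 1, so the rule is efficient. Apply Lemmas 2 and 3 to sweeps 0 and $l$, with initial drift 0. The expectation in (A.11) converges to $E\|K_\infty^l(w,\cdot)-P\|$, where $w$ is a Brownian window and $K_\infty$ is the transition kernel between windows in the proof of Theorem 1.

Drive two solutions from windows $w$ and $w'$ by the same noise. The difference $\tilde H$ of their $H$'s satisfies $\tilde H_\tau=\Gamma\int_{\tau-1}^\tau\tilde H$ for $\tau\ge1$. Its supremum therefore shrinks by a factor $\gamma_1$ from each unit interval to the next, and the two windows approach each other uniformly. Girsanov's theorem and Pinsker's inequality give
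$$\|K_\infty(w,\cdot)-K_\infty(w',\cdot)\|\le C\sup|w-w'| .$$
Hence $\|K_\infty^l(w,\cdot)-K_\infty^l(w',\cdot)\|\to0$ as $l\to\infty$. Since $P$ is invariant, $E\|K_\infty^l(w,\cdot)-P\|\to0$. Letting $n$, then $l$, and then $M$ tend to infinity in (A.11) proves the first assertion.

For large $n$ the ball is a compact subset of the parameter space, and the infimum of $p_\theta(z|y)$ over it is positive. So $K$ satisfies Doeblin's condition. It has a unique equilibrium distribution, to which the law of $Z^{(t)}$ converges in total variation. ∎

### Proof of Theorem 5

The argument for (A.8) shows that the drift is $\Delta$ plus the normalized score sum at the last refit. If $g\to\infty$, then by (A.3) this differs from $\Delta+W_j$ by $o(1)$ in $L^2$, uniformly in $j$. Efficiency follows from (A.2).

For fixed $g$, Lemma 3 applies with $H$ constant on intervals of length $1/g$. Given its increments over these intervals, the path consists of independent Brownian bridges, as it does under $P$. So only the increments matter. In a coordinate with $\gamma>0$, those of $X$ after time 0 satisfy
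$$\zeta_l=\frac\gamma g(\zeta_{l-1}+\dots+\zeta_{l-g})+N(0,\gamma/g). \tag{A.12}$$
Each window gives a nondegenerate normal vector with mean linear in $\xi$. The limiting distance $D_{g,t}(\xi)$ is thus continuous in $\xi$. Since $\gamma<1$, the autoregression is stable, and these vectors converge in total variation to the stationary law.

Consider the centered normal law on $\mathbb R^{g+1}$ with precision matrix $(1+g/\gamma)I-\mathbf 1\mathbf 1^T$. It is exchangeable, and (A.12) is the conditional law of its last coordinate. Its $g$-dimensional margin is therefore the stationary law, with covariance
$$\frac{\gamma}{g+\gamma}\Big\{I_g+\frac{\gamma}{g(1-\gamma)}\mathbf 1\mathbf 1^T\Big\}.$$
Under $P$ the increments are centered, and their covariance is $\gamma/g$ times the matrix in braces. The ratio is $g/(g+\gamma)$, and standardizing gives the result. ∎

*Comment.* These results are local and asymptotic. They give no finite-sample error bound, and they say nothing about passage between distant posterior modes.
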